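# A direct proof of the normal maximum principle for optimal control problems with pathwise inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fontes and Lopes showed that the nonsmooth maximum principle for a state constrained problem, with fixed initial state and free final state, holds in normal form under two constraint qualifications. One concerns the initial time. The other concerns the last time charged by the constraint measure, and must be read almost everywhere with respect to that measure. Their proof relies on a nondegeneracy theorem, obtained by passing to the limit in the multipliers of a sequence of auxiliary problems. We prove both results, under the same hypotheses, with a single application of the standard maximum principle and no convergence analysis of multipliers.

**Keywords:** Optimal control; Maximum principle; State constraints; Normality; Degeneracy; Nonsmooth analysis

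## 1. Introduction

The maximum principle is said to hold in normal form when the multiplier $\lambda$ of the cost can be taken equal to one. Only then does the cost take part in selecting candidate minimizers. A pathwise constraint can obstruct normality in two ways. If the initial state lies on the boundary, a point mass at the initial time gives a multiplier for every admissible process. At later times, the dynamics may offer no way of moving off the boundary.

Many constraint qualifications have been devised to remove these obstructions; see [1–5] and the survey [6]. The theorem of Fontes and Lopes [7, Theorem 4.2] asks particularly little of the data. It treats problems with fixed initial state and free final state, whose dynamics are measurable in time and Lipschitz in the state. The velocity sets may be nonconvex and unbounded. Normality follows if some control points inward more strongly than the optimal one, both just after the initial time and just before the last time charged by the constraint measure.

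The proof in [7] has two parts. The longer one is imported from Ferreira, Fontes and Vinter [8] and produces a nondegenerate multiplier. The other shows that this multiplier is normal. Here we prove both parts from the standard maximum principle.

The idea is as follows. Using the inward control on $[0,\sigma]$ displaces a trajectory inward by an amount of order $\sigma$. We make $\sigma\ge0$ a decision variable of an auxiliary problem. The transversality condition for $\sigma$ then excludes an abnormal multiplier concentrated at $t=0$. For this to work, the control that is overwritten on $[0,\sigma]$ must have a negligible effect. We arrange this by first thinning the control sets in a way that leaves the maximum condition unchanged. The normality part reduces to one use of Gronwall's inequality.

Section 2 collects the nonsmooth analysis we need, and Section 3 describes the problem. The theorem is stated in Section 4. Section 5 compares the argument with earlier ones, and Section 6 contains the proof.

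## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $N_S$ for the normal cone to a convex set $S$, $\partial^L$ for the limiting subdifferential, and $\partial^C=\operatorname{co}\partial^L$ for Clarke's generalized gradient. For $h$ Lipschitz in $x$, uniformly in $t$, the hybrid subdifferential is
$$\partial_x^>h(t,x)=\operatorname{co}\{\lim\nabla_xh(t_i,x_i):\ (t_i,x_i)\to(t,x),\ 0<h(t_i,x_i)\to h(t,x)\}.$$

We use three standard facts [9, Chapter 2]. In the first two, $\psi$ is a Lipschitz function.

- **F1** (Lebourg's mean value theorem). If $a\ne b$, then $\psi(b)-\psi(a)=\zeta\cdot(b-a)$ for some $z$ in the open segment $(a,b)$ and some $\zeta\in\partial^C\psi(z)$.
- **F2.** If $\psi(z+v)\le\psi(z)+\gamma\cdot v+o(|v|)$ as $v\to0$, then $\gamma\in\partial^C\psi(z)$.
- **F3.** The set $\partial_x^>h(t,x)$ is unchanged if the gradients in its definition are replaced by elements of $\partial^C_xh(t_i,x_i)$. In particular, $\partial_x^Ch(t,x)\subset\partial_x^>h(t,x)$ when $h(t,x)>0$.

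Fact F3 holds because, by the gradient formula and Carathéodory's theorem, each element of $\partial_x^Ch(t_i,x_i)$ is a convex combination of $n+1$ limits of gradients taken at points tending to $x_i$.

## 3. Context

We study the problem
$$(\mathrm P)\quad\begin{cases}\text{Minimize } & g(x(1))\\ \text{subject to } & \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in\Omega(t)\quad\text{a.e. }t\in[0,1],\\ & x(0)=x_0,\\ & h(t,x(t))\le0\quad\text{for all }t\in[0,1],\end{cases}$$
where $x(t)\in\mathbb R^n$ and $\Omega(t)\subset\mathbb R^m$. A *control* is a measurable selection of $\Omega$. A *process* $(x,u)$ consists of a control and an absolutely continuous solution of the differential equation. It is *admissible* if it also meets the other constraints.

Fix a local minimizer $(\bar x,\bar u)$. This means that, for some $r>0$, it minimizes the cost among admissible processes with $\|x-\bar x\|_\infty\le r$. We decrease $r$ as needed in the following hypotheses, which are those of [7]. Measurability in $(t,u)$ refers to the product of the Lebesgue and Borel $\sigma$-algebras.

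- **H1.** For each $x$, the map $f(\cdot,x,\cdot)$ is measurable.
- **H2.** For a.e. $t$ and all $u\in\Omega(t)$, the map $f(t,\cdot,u)$ is $k(t,u)$-Lipschitz on $\bar x(t)+r\mathbb B$. Here $k$ is measurable and $\bar k(t):=k(t,\bar u(t))$ is integrable.
- **H3.** $g$ is $K_g$-Lipschitz on $\bar x(1)+r\mathbb B$.
- **H4.** $\Omega$ has measurable graph.
- **H5.** $h$ is upper semicontinuous in $t$ and $K_h$-Lipschitz in $x$.

Put
$$\varphi(t,u):=f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t)).$$
The only result of optimal control theory that we use is the standard maximum principle.

**Theorem 3.1** ([10, Theorem 9.3.1]). *Let $(\bar x,\bar u)$ be a local minimizer for* (P), *where the initial condition may be replaced by $x(0)\in S$ with $S$ closed and convex. Assume* H1–H5. *Then there are $\lambda\ge0$, an absolutely continuous arc $p$, a finite Borel measure $\mu\ge0$ on $[0,1]$ and a measurable function $\gamma$ such that*
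$$\lambda+\mu([0,1])+\|p\|_\infty>0,\tag{1}$$
$$-\dot p(t)\in\operatorname{co}\partial_x^L\big(q(t)\cdot f(t,\bar x(t),\bar u(t))\big)\quad\text{a.e.},\tag{2}$$
$$p(0)\in N_S(\bar x(0)),\qquad -q(1)\in\lambda\,\partial^Lg(\bar x(1)),\tag{3}$$
$$\gamma(t)\in\partial_x^>h(t,\bar x(t))\ \ \mu\text{-a.e.},\qquad\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\},\tag{4}$$
$$q(t)\cdot\varphi(t,u)\le0\quad\text{for all }u\in\Omega(t),\ \text{a.e. }t.\tag{5}$$
*Here $q(t)=p(t)+\int_{[0,t)}\gamma\,d\mu$ for $t<1$, and $q(1)=p(1)+\int_{[0,1]}\gamma\,d\mu$.*

For (P) itself, $S=\{x_0\}$ and the condition on $p(0)$ is void. A quadruple $(\lambda,p,\mu,\gamma)$ satisfying (1)–(5) is called a *multiplier*. It is *nondegenerate* if
$$\lambda+\mu((0,1])>0.$$
By (9) below, this is equivalent to the condition $\lambda+\mu((0,1])+\|q\|_{L^\infty}>0$ used in [7,8].

If $h(0,x_0)=0$ and $\zeta\in\partial_x^>h(0,x_0)$, then $\lambda=0$, $p\equiv-\zeta$, $\gamma\equiv\zeta$ and the unit mass at $0$ form a degenerate multiplier, regardless of optimality. The next two hypotheses, from [8], serve to produce a better one.

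- **H2′.** There are $K_f,\epsilon'>0$ such that $f(t,\cdot,u)$ is $K_f$-Lipschitz on $x_0+r\mathbb B$ for a.e. $t\in[0,\epsilon']$ and all $u\in\Omega(t)$.
- **CQ.** If $h(0,x_0)=0$, there are $K_u,\epsilon,\epsilon_1,\delta>0$ and a control $\hat u$ such that, for a.e. $t\in[0,\epsilon)$,
$$|f(t,x_0,\bar u(t))|\le K_u,\qquad|f(t,x_0,\hat u(t))|\le K_u,\tag{6}$$
$$\zeta\cdot\Delta(t)<-\delta\quad\text{for all }\zeta\in Z.\tag{7}$$
Here $\Delta(t):=f(t,x_0,\hat u(t))-f(t,x_0,\bar u(t))$, and $Z$ is the union of the sets $\partial_x^>h(s,x)$ over $s\in[0,\epsilon)$ and $x\in x_0+\epsilon_1\mathbb B$.

## 4. Normality in optimal control problems

The second qualification of [7] refers to the measure $\mu$ of a multiplier. Let $\tau$ be the largest point of $\operatorname{supp}\mu$, with $\tau=0$ if $\mu=0$.

- **CQ$_n$.** There are $K_u,\epsilon,\delta>0$ and a control $\hat u$, not necessarily those of CQ, with the following property. For a.e. $t$ and $\mu$-a.e. $s$ in $(\tau-\epsilon,\tau]\cap[0,1]$,
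$$|\varphi(t,\hat u(t))|\le K_u,\qquad\zeta\cdot\varphi(t,\hat u(t))<-\delta\quad\text{for all }\zeta\in\partial_x^>h(s,\bar x(s)).\tag{8}$$

**Remark 4.1.** We have made explicit two points on which the proof in [7] relies. First, $\mu$ comes from a nondegenerate multiplier. For a degenerate one, $\tau=0$ and CQ$_n$ says nothing.

Second, [7] writes "a.e. $t,s$", but its proof integrates (8) against $\mu(ds)$. The theorem would be false with Lebesgue measure in $s$. To see this, take
$$f=(u,u^2),\quad\Omega=[-1,1],\quad x_0=0,\quad g=x_1,\quad h=x_2+t-1.$$
The only admissible control is $\bar u=0$. Condition CQ is void, and $\partial^>_xh(s,0)=\emptyset$ for $s<1$, so (8) holds for Lebesgue-a.e. $s$. Yet $\lambda=1$ would require $u=0$ to maximize $-u-\mu(\{1\})u^2$ on $[-1,1]$, which is false.

**Theorem 4.2.** *Let $(\bar x,\bar u)$ be a local minimizer for* (P), *and assume* H1–H5.

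(a) *If* H2′ *and* CQ *hold, there is a nondegenerate multiplier.*

(b) *Every nondegenerate multiplier whose measure satisfies* CQ$_n$ *has $\lambda>0$.*

*Hence, if* H2′ *and* CQ *hold, and* CQ$_n$ *holds for the nondegenerate multipliers, then* (1)–(5) *are satisfied with $\lambda=1$.*

The last assertion is [7, Theorem 4.2], and it follows from (a) and (b) by scaling. Part (a) is the theorem of [8]. By (b), it also suffices to know CQ$_n$ for one nondegenerate multiplier.

The constraint is active on $\operatorname{supp}\mu$, so we also recover [7, Corollary 4.3], whose hypotheses do not involve multipliers.

**Corollary 4.3.** *Assume* H1–H5, H2′ *and* CQ. *Suppose that for each $\tau>0$ with $h(\tau,\bar x(\tau))=0$ there are $K_u,\epsilon,\delta>0$ and a control $\hat u$ such that* (8) *holds for a.e. $t$ and all $s$ in $(\tau-\epsilon,\tau]\cap[0,1]$. Then* (1)–(5) *are satisfied with $\lambda=1$.*

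## 5. Comparison with earlier proofs

In [8], part (a) is proved with a sequence of problems. In each, the control is confined to $\{\bar u(t),\hat u(t)\}$ on a short initial interval, and the state constraint is dropped there. One must then extract convergent subsequences of measures, subgradients and adjoint arcs, pass to the limit in each necessary condition, and show that the limit is nondegenerate. Sequences of this kind also appear in later work, such as [11]. The proof below uses one auxiliary problem, whose multiplier is already a multiplier for (P). The convergence analysis is replaced by the elementary Lemmas 6.1 and 6.3.

For part (b), we follow [7] in testing the maximum condition against $\hat u$ just before $\tau$. That paper selects a measurable linearization of the dynamics and represents $q$ through its transition matrix. We need only the bound $|\dot p|\le\bar k|q|$.

Two further ideas are borrowed. The mean value argument in Lemma 6.2(i) comes from [8]. Inserting an inward control for a time proportional to the constraint violation goes back to Soner [12], and it underlies the normality proofs by neighbouring feasible trajectories in [3] and [13]. Those proofs, however, impose inward pointing conditions along the boundary rather than at $x_0$ alone. The normality theorem of [5] bounds the velocities for all controls, so it does not contain Theorem 4.2; see [13, Remark 4.2]. We have not found the thinning of Lemma 6.1, or the auxiliary problem of Step 4, in the literature.

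Finally, we use (7) only through its consequence $\zeta\cdot\int_0^\sigma\Delta\le-\delta\sigma$ for $\zeta\in Z$ and small $\sigma$. Theorem 4.2 therefore remains true with this weaker condition in place of (7). A qualification of integral type was introduced in [14] for convex velocity sets.

## 6. Proof of Theorem 4.2

### Step 1. Proof of (b)

Suppose that (2)–(4) hold with $\lambda=0$, and put $m(t)=\mu([t,1])$. Then $q(1)=0$, $|\dot p|\le\bar k|q|$ a.e., and $|\gamma|\le K_h$ $\mu$-a.e. Since $m$ is nonincreasing, Gronwall's inequality gives the second of the relations
$$q(t)=-\int_{[t,1]}\gamma\,d\mu-\int_t^1\dot p\,ds,\qquad|q(t)|\le M\,m(t)\qquad(0\le t<1),\tag{9}$$
where $M=K_h\exp\int_0^1\bar k$. In particular, $\lambda=0$ and $\mu=0$ imply $p=0$.

Now let a nondegenerate multiplier satisfy CQ$_n$, and suppose that $\lambda=0$. Then $\tau>0$, with $m>0$ on $[0,\tau)$ and $m=0$ on $(\tau,1]$. By (5), (8) and (9), for a.e. $t<\tau$ close to $\tau$,
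$$0\ \ge\ q(t)\cdot\varphi(t,\hat u(t))\ \ge\ m(t)\Big(\delta-MK_u\int_t^\tau\bar k\,ds\Big)\ >\ 0.$$
This contradiction proves (b).

We turn to (a). If $h(0,x_0)<0$, every multiplier has $\mu(\{0\})=0$, and so is nondegenerate by (1) and (9). From now on $h(0,x_0)=0$, and $\hat u,K_u,\epsilon,\delta$ are as in CQ.

### Step 2. Thinning the control sets

**Lemma 6.1.** *There are a multifunction $\Omega_0$ with measurable graph, satisfying $\bar u(t)\in\Omega_0(t)\subset\Omega(t)$ a.e., and a measurable function $w\ge0$, with the following properties.*

(i) *$\int_0^tw\le t^2$ for all $t$. Moreover, $|\varphi(t,u)|\le w(t)$ and $k(t,u)\le w(t)$ for $u\in\Omega_0(t)\setminus\{\bar u(t)\}$.*

(ii) *If $q$ is continuous outside a countable set and* (5) *holds with $\Omega_0$ in place of $\Omega$, then* (5) *holds.*

*Proof.* Let $G$ be the graph of $\Omega$, with a null set of times deleted so that H2 holds on $G$. Approximating $\bar x$ by step functions shows that $\varphi$ is measurable on $G$.

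List as $U_1,U_2,\dots$ the open balls in $\mathbb R\times\mathbb R^n\times\mathbb R$ with rational centre and radius on which the first coordinate has a positive infimum, denoted $a_j$. Let $R_j$ be the supremum of the norm on $U_j$. Put
$$G_j=\{(t,u)\in G:\ (t,\varphi(t,u),k(t,u))\in U_j\},$$
and let $T_j\subset[a_j,\infty)$ be the projection of $G_j$ on the time axis.

Countably many intervals of length $2^{-j}a_j^2/R_j$ tile $[a_j,\infty)$. Choose one of them, $I_j$, so that $I_j\cap T_j$ is null only if $T_j$ is null. Define
$$\Omega_0(t)=\{\bar u(t)\}\cup\bigcup_{j:\ t\in I_j}\{u:(t,u)\in G_j\},\qquad w=\sum_jR_j\mathbf 1_{I_j}.$$
The graph of $\Omega_0$ is measurable, and the pointwise bounds in (i) are immediate. Also, $\int_0^tw\le\sum_{j:\,a_j<t}2^{-j}a_j^2\le t^2$.

For (ii), call $j$ *bad* if $0<s<1$ and $q(s)\cdot v>0$ for all $(s,v,c)\in U_j$. If $j$ is bad, the maximum condition over $\Omega_0(t)$ fails at each $t\in I_j\cap T_j$. Hence this set is null, and so is $T_j$.

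On the other hand, suppose that $q$ is continuous at $t\in(0,1)$, that $(t,u)\in G$, and that $q(t)\cdot\varphi(t,u)>0$. Then $(t,\varphi(t,u),k(t,u))$ lies in some $U_j$ with $j$ bad, so $t\in T_j$. Thus (5) fails only on a null set. $\square$

### Step 3. Starting with the inward control

Put $\kappa=1+\bar k+w$ and $\Lambda(t)=\int_0^t\kappa$, so that $\Lambda(t)\ge t$. Call a process $(x,u)$ *thin* if $x(0)=x_0$, $u(t)\in\Omega_0(t)$ a.e., and $\|x-\bar x\|_\infty\le r/2$. The constants in the $O(\cdot)$ terms below do not depend on the thin process.

For a thin process, $k(t,u(t))\le\kappa(t)$ and $|\dot x-\dot{\bar x}|\le w+\kappa|x-\bar x|$. Lemma 6.1(i) and Gronwall's inequality give
$$x(t)-\bar x(t)=O(t^2).\tag{10}$$

By (6) and (7), the compact convex set
$$D=\{b\in\mathbb R^n:\ |b|\le2K_u,\ \ \zeta\cdot b\le-\delta\ \text{ for all }\zeta\in Z\}$$
contains $\Delta(t)$ for a.e. $t\in[0,\epsilon)$. It therefore contains the averages of $\Delta$.

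By H2′ and (6), the trajectory $\hat x$ generated by $\hat u$ from $x_0$ exists for small $t$, and both $\hat x(t)-x_0$ and $\bar x(t)-x_0$ are $O(t)$. Using H2′ again, we obtain for small $t$
$$\hat x(t)-\bar x(t)=\int_0^t\Delta\,ds+O(t^2)\ \in\ tD+O(t^2)\mathbb B.\tag{11}$$

**Lemma 6.2.** *There are $\sigma_0\in(0,1)$ and $C>0$ with the following property. Let $(x,u)$ be thin and let $0<\sigma\le\sigma_0$. Then the control equal to $\hat u$ on $[0,\sigma]$ and to $u$ on $(\sigma,1]$ generates a trajectory $y$ from $x_0$ such that $\|y-\bar x\|_\infty\le r$ and*

(i) *$h(t,y(t))\le0$ for $t\in[0,\sigma]$;*

(ii) *$y(t)\in x(t)+\sigma D(t)$ for $t\in[\sigma,1]$, where $D(t):=D+C\Lambda(t)\mathbb B$.*

*Proof.* On $[0,\sigma]$ we have $y=\hat x$. Suppose that $h(t,\hat x(t))>0$ for some small $t>0$. Let $a$ be the last point of the segment from $\bar x(t)$ to $\hat x(t)$ at which $h(t,\cdot)\le0$. Then $h(t,\cdot)>0$ on the open segment $(a,\hat x(t))$. By F1 and F3, some $\zeta\in Z$ satisfies $\zeta\cdot(\hat x(t)-a)>0$, and hence $\zeta\cdot(\hat x(t)-\bar x(t))>0$. But (11) bounds this quantity by $-\delta t+O(t^2)$, which is negative for small $t$. This proves (i).

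Put $d=y-x$. By (10) and (11),
$$d(\sigma)\in\sigma D+O(\sigma^2)\mathbb B.$$
After time $\sigma$ the two trajectories use the same control, so $|\dot d|\le\kappa|d|$ as long as $|y-\bar x|\le r$. Gronwall's inequality gives $d(t)=O(\sigma)$. For small $\sigma$, therefore, $y$ extends to $[0,1]$ and stays within $r$ of $\bar x$. Moreover,
$$|d(t)-d(\sigma)|\le\int_\sigma^t\kappa|d|\,ds=O(\sigma\Lambda(t)).$$
Since $\sigma^2\le\sigma\Lambda(t)$ for $t\ge\sigma$, (ii) follows. $\square$

### Step 4. The auxiliary problem

For $(t,x,\sigma)\in[0,1]\times\mathbb R^n\times\mathbb R$, define
$$\tilde h(t,x,\sigma)=\max_{b\in D(t)}h(t,x+\sigma b),\qquad K=K_g\max_{b\in D(1)}|b|.$$
The sets $D(t)$ are compact and vary continuously with $t$. Hence $\tilde h$ is upper semicontinuous, and it is Lipschitz in $(x,\sigma)$ uniformly in $t$. Also, $\tilde h(t,x,0)=h(t,x)$. Consider the problem
$$(\mathrm Q)\quad\begin{cases}\text{Minimize } & g(x(1))+K\sigma(1)\\ \text{subject to } & \dot x=f(t,x,u),\quad\dot\sigma=0,\quad u(t)\in\Omega_0(t)\quad\text{a.e.},\\ & x(0)=x_0,\quad\sigma(0)\ge0,\\ & \tilde h(t,x(t),\sigma(t))\le0\quad\text{for all }t\in[0,1].\end{cases}$$

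The process $((\bar x,0),\bar u)$ is a local minimizer for (Q). Indeed, let $((x,\sigma),u)$ be admissible for (Q), with $\|x-\bar x\|_\infty\le r/2$ and $\sigma\le\sigma_0$. Take $y$ from Lemma 6.2, or $y=x$ if $\sigma=0$. Then $y$ satisfies the state constraint of (P): on $[0,\sigma]$ by (i), and on $[\sigma,1]$ by (ii) and the definition of $\tilde h$. Consequently,
$$g(\bar x(1))\le g(y(1))\le g(x(1))+K\sigma.$$

**Lemma 6.3.** *If $(\gamma,\beta)\in\partial^>_{(x,\sigma)}\tilde h(t,\bar x(t),0)$, then $\gamma\in\partial_x^>h(t,\bar x(t))$. If also $t=0$, then $\beta\le-\delta$.*

*Proof.* Both conclusions are preserved by convex combinations. We may thus assume that $(\gamma,\beta)$ is the limit of gradients $(\gamma_i,\beta_i)$ of $\tilde h$ at points $(t_i,x_i,\sigma_i)\to(t,\bar x(t),0)$, with $0<\tilde h(t_i,x_i,\sigma_i)\to h(t,\bar x(t))$.

Let $b_i\in D(t_i)$ attain the maximum defining $\tilde h(t_i,x_i,\sigma_i)$. Put $z_i=x_i+\sigma_ib_i$, so that $z_i\to\bar x(t)$. For all $v$ and $s$,
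$$h(t_i,z_i+v+sb_i)\le\tilde h(t_i,x_i+v,\sigma_i+s),$$
with equality at $(v,s)=(0,0)$.

Taking $s=0$ gives $\gamma_i\in\partial^C_xh(t_i,z_i)$ by F2, and then $\gamma\in\partial^>_xh(t,\bar x(t))$ by F3. Taking $v=-sb_i$ shows that $s\mapsto\tilde h(t_i,x_i-sb_i,\sigma_i+s)$ has a minimum at $s=0$, so $\beta_i=\gamma_i\cdot b_i$. If $t=0$, then $\gamma\in Z$ and $\operatorname{dist}(b_i,D)\to0$, whence $\beta\le-\delta$. $\square$

### Step 5. Proof of (a)

Problem (Q) satisfies H1–H5. Apply Theorem 3.1 to it with $S=\{x_0\}\times[0,\infty)$. We obtain $\lambda$, $\mu$, an arc $(p,\pi)$ and a function $(\gamma,\beta)$, where $\pi$ and $\beta$ are the $\sigma$-components.

The $x$-components satisfy (2) and (3) for (P). They satisfy (4) by Lemma 6.3. They satisfy (5) by Lemma 6.1(ii), since $q$ has bounded variation.

The dynamics do not depend on $\sigma$, so $\pi$ is constant. The transversality conditions for $\sigma$ read $\pi\le0$ and $-\big(\pi+\int_{[0,1]}\beta\,d\mu\big)=\lambda K$. Therefore
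$$\lambda K+\int_{[0,1]}\beta\,d\mu=-\pi\ge0.\tag{12}$$

Suppose that $\lambda=0$ and $\mu((0,1])=0$. By Lemma 6.3, the left side of (12) is then at most $-\delta\mu(\{0\})$. Hence $\mu=0$ and $\pi=0$, and (9) gives $p=0$. This contradicts the nontriviality condition for (Q).

Thus $\lambda+\mu((0,1])>0$, and $(\lambda,p,\mu,\gamma)$ is a nondegenerate multiplier for (P). $\square$
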